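# Exponential Hardness of Winner Determination and Bribery in Voting with CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mattei et al. and Dorn and Krüger showed that unweighted bribery in CP-nets is mostly easy for plurality, veto, and sequential majority. Dorn and Krüger asked for the complexity of further voting rules. We determine it for nine rules based on pairwise majorities, in the co-winner model and with an individual importance order for each voter.

Our main tool is a McGarvey-type theorem. Voters without any dependencies can produce, as an isolated part of their majority graph, a subdivision of any exponentially large digraph of bounded degree whose adjacency lists are computed by a circuit. For such voters, winner determination and bribery are

- PSPACE-complete for the Schwartz and Schulze rules,
- EXP-complete for the essential set and for ranked pairs with lexicographic tie-breaking,
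- NEXP-complete for ranked pairs with all tie-breakings, and
- $\mathrm{P^{NEXP}}$-complete for the Kemeny and Slater rules.

The last five rules thus require exponential time unconditionally. With one dependency per voter, bribery stays equally hard when the election has a known Condorcet winner and the briber can afford a single flip. For maximin and Copeland, with one dependency per voter and arbitrary flip costs, bribery lies exactly one quantifier above winner determination.

## 1 Introduction

This work continues the study of bribery over combinatorial domains by Mattei, Pini, Rossi, and Venable [23] and by Dorn and Krüger [11]. In their setting a group decides $m$ binary issues at once, so there are $2^m$ candidates. Each voter describes his preferences by a CP-net [3] and an importance order on the issues, which together determine a ranking of all candidates. A briber pays voters to reverse statements in their nets.

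For unweighted voters, these two papers found polynomial-time algorithms in most cases. Dorn and Krüger point out that their one-step rules read very little of each ranking. They close by asking for an overview of further rules and problems, comparable to the one available for explicitly listed rankings. Table 1 recalls that classical picture for the rules we consider.

**Table 1.** Winner determination when the rankings are listed explicitly.

| Rule | Complexity |
|---|---|
| maximin, Copeland | in P |
| Schwartz, Schulze | NL-complete [6, 10] |
| essential set; ranked pairs, fixed tie-breaking | P-complete [5, 10] |
| ranked pairs, all tie-breakings | NP-complete [7] |
| Kemeny, Slater | complete for parallel access to NP [16, 19] |

The closest earlier work is by Lang, Mengin, and Xia [20]. They aggregate conditionally lexicographic preferences, a class that contains the rankings used here, under $k$-approval, Borda, and some Condorcet-consistent rules. Dorn, Krüger, and Scharpfenecker [12] prove NP-hardness of evaluating $k$-approval for exponentially large $k$. As far as we know, the lower bounds for linearized CP-nets have not gone beyond the level of NP, coNP, and #P.

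Other semantics have also been studied. Lukasiewicz and Malizia [22] treat Pareto and majority voting on the partial orders of CP-nets. PSPACE-hardness is known for dominance in cyclic CP-nets [14] and for an aggregation rule that compares only neighboring candidates [8].

Graph problems often become exponentially harder when the graph is described by a circuit [13, 27]. A profile of CP-nets looks much weaker than a circuit. If the voters have no dependencies, the majority margin between $x$ and $y$ depends only on the vector $x-y$. It cannot react to any issue on which the two candidates agree. Moreover, every string is a candidate, so meaningless strings cannot be excluded.

We overcome both obstacles with issues that hold parities of other issues. The result is Theorem 4, an exponential analogue of McGarvey's theorem [24] that every oriented graph is a majority graph. It lets us lift every completeness result in Table 1 by exactly one exponential, for voters who have no conditional preferences at all. We then show that bribery is hard even when the unbribed election is trivial to evaluate. A second construction settles maximin and Copeland.

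Section 2 gives the definitions. Section 3 starts with the embedding theorem and then treats winner determination, bribery, and the two score-based rules. Section 4 summarizes the results in Table 2 and discusses their limits.

## 2 Preliminaries

We follow the model of [11, 23]. For a condition $E$, we write $[E]$ for 1 if $E$ holds and for 0 otherwise.

### 2.1 CP-nets

There are $m$ *issues* with domain $\{0,1\}$. The *candidates* are the strings in $\{0,1\}^m$. In a voter's *CP-net*, each issue has a bounded number of parents. For each assignment to the parents, a *cp-statement* names the preferred value of the issue. A *dependency* is a pair consisting of an issue and one of its parents.

Each voter also has an *importance order* on the issues in which parents precede their children. To compare $x\ne y$, he looks at the most important issue on which they differ. The two candidates agree on its parents, so exactly one statement applies, and it decides the comparison. This is the linearization used in [11, 23].

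We call a voter *plain* if he has no dependencies. He then just orders the issues and prefers one value for each. A *profile* is an explicit list of unweighted voters. Their importance orders may differ.

### 2.2 Voting

The *margin* $\mu(x,y)$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. The *majority graph* has an arc $x\to y$ of weight $\mu(x,y)$ whenever this number is positive. We use the co-winner model and the following rules; see [4] for background.

- **Schwartz.** A candidate wins if it reaches every candidate that reaches it.
- **Schulze.** The strength of a path is its smallest weight. A candidate $p$ wins if, for every $y$, the strongest path from $p$ to $y$ is at least as strong as the strongest path back. If there is no path, the strength is 0.
- **Essential set.** A probability distribution $\pi$ on the candidates is a *maximal lottery* if $\sum_x\pi(x)\mu(x,y)\ge0$ for all $y$. A candidate wins if some maximal lottery gives it positive probability.
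- **Ranked pairs.** Scan the arcs by non-increasing weight, and keep an arc unless it closes a cycle with those kept so far. A candidate wins if no kept arc enters it. In $RP_{\rm lex}$, arcs of equal weight are scanned in lexicographic order of (tail, head). In $RP_{\rm all}$, a candidate wins if it does so for some scanning order.
- **Kemeny and Slater.** A candidate wins if it is first in a ranking that minimizes the total weight (Kemeny) or the number (Slater) of backward arcs.
- **Maximin.** The winners are the candidates $x$ minimizing $\max_{y\ne x}\mu(y,x)$.
- **Copeland.** The winners maximize out-degree minus in-degree.

Let $\mathcal R$ be the set of the first seven rules, that is, all but maximin and Copeland.

**Lemma 1.** *Consider a rule in $\mathcal R$ and a nonempty set $K$ of candidates that no arc enters from outside.*

*(a) A candidate in $K$ wins if and only if it wins in the subgraph induced by $K$.*

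*(b) If every member of $K$ has an arc to every non-member, then all winners lie in $K$.*

*Proof.* A path ending in $K$ lies in $K$, and an arc leaving $K$ lies on no cycle. This gives both claims for Schwartz, Schulze, and ranked pairs.

For Kemeny and Slater, moving $K$ to the front of a ranking removes all backward arcs between $K$ and its complement. A ranking is therefore optimal exactly if it is optimal on both parts and has no backward arc between them. Both claims follow.

A maximal lottery of $K$ is maximal for the whole graph. Conversely, the restriction of a maximal lottery $\pi$ to $K$ satisfies the inequalities for all $y\in K$, since the omitted terms are non-positive. This proves (a). For (b), let $\sigma$ be a maximal lottery of $K$. Then $\sum_{x,y}\pi(x)\sigma(y)\mu(x,y)\ge0$. The terms with $x\in K$ sum to at most 0. The others have a negative sum unless $\pi$ vanishes outside $K$. ∎

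### 2.3 Bribery

A *flip* reverses one cp-statement. The bribery action $A\in\{IV,DV,IV{+}DV\}$ permits flips in issues without parents, in issues with parents, or in both.

Under the cost scheme $C_{\rm flip}$ every flip costs 1, and under $C_{\rm any}$ each flip has its own price. The other schemes of [11, 23] are $C_{\rm equal}$, $C_{\rm level}$, and $C_{\rm dist}$. About these we only need that costs are computable in polynomial time and that every change to a plain voter has positive cost. A cost vector $\mathbf Q$ multiplies each voter's cost by an individual factor. All our reductions set these factors to 1.

> **$D$-Winner**
> **Given:** A profile and a candidate $p$.
> **Question:** Is $p$ a winner under the rule $D$?

> **$(D,A,C)$-Bribery**
> **Given:** A profile, a candidate $p$, the costs, and a budget $\beta$.
> **Question:** Is there a set of permitted flips of total cost at most $\beta$ after which $p$ is a winner under $D$?

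We use the identity $\mathrm{NP^{NEXP}}=\mathrm{P^{NEXP}}$ of Hemachandra [15]. The classes $\forall\cdot\mathrm{PP}$ and $\exists\cdot\forall\cdot\mathrm{PP}$ are obtained by placing polynomially bounded quantifiers before a PP predicate [28].

An object is *succinct* if its parts are named by strings of polynomial length and it is described by a Boolean circuit of polynomial size. Our reductions use two standard forms of the tableau construction [26, 27]. Both descriptions are computable in polynomial time from the machine's input.

**(T1)** A deterministic exponential-time computation is simulated by a succinct monotone circuit with constant inputs and bounded fan-in and fan-out. Gate names are in topological order. The description returns the type, the inputs, and the consumers of each gate.

**(T2)** The accepting computations of a nondeterministic exponential-time machine are encoded by the satisfying assignments of a succinct 3-CNF formula. The description returns the literals of each clause. Polynomially many output bits of the machine can be represented by designated variables.

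## 3 Computational Complexity of Majority-Based Rules in CP-nets

### 3.1 Majority graphs of plain voters

As in McGarvey's construction, we use pairs of voters who cancel almost everywhere.

**Lemma 2.** *Let $T$ be a set of issues and $i\notin T$. For either sign, two plain voters can contribute*
$$\pm\,2\,[x_T=y_T]\,(x_i-y_i)$$
*to $\mu(x,y)$, for all $x,y$. For $j\in T$ and $e\in\{0,1\}$, two voters with one dependency in total can contribute this function multiplied by $[x_j=e]$.*

*Proof.* Both voters use the same importance order: first $T$, then $i$, then the rest. They prefer opposite values on every issue except $i$. On $i$, both prefer 1, or both prefer 0 for the negative sign. They cancel unless $i$ is the first issue on which $x$ and $y$ differ. For the second claim, one of them reverses his preference on $i$ when issue $j$ has value $1-e$. ∎

We call these two voters a *pair*. The following example shows how plain voters can imitate conditional preferences.

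**Example.** Consider only candidates with $x_3=x_1\oplus x_2$, and fix $x_1$. A preference for $x_3=1$ is then a preference for $x_2=1$ if $x_1=0$, and for $x_2=0$ if $x_1=1$.

To use this idea, we must also isolate the candidates that satisfy the parity equations from all others.

A *local system* consists of a set of bits and a list of *moves*. A *state* assigns values to all bits. A move $(I,a,b,w)$ has a *window* $I$ of bits, two patterns $a\ne b\in\{0,1\}^I$, and a positive integer weight $w$. It leads from any state with pattern $a$ on $I$ to the state obtained by replacing $a$ with $b$.

Let $\nu(u,u')$ be the total weight of the moves from $u$ to $u'$ minus that of the moves from $u'$ to $u$. The system is *$c$-bounded* if window sizes and weights are at most $c$, and every bit lies in the windows of at most $c$ moves.

**Lemma 3.** *Fix $c\ge2$. From a $c$-bounded local system one can compute in polynomial time a profile of plain pairs and an injection $\varphi$ from states to candidates such that*

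- *$\mu(\varphi(u),\varphi(u'))=2^c\,\nu(u,u')$ for all states $u,u'$, and*
- *$\mu(\varphi(u),y)=0$ whenever $y$ is outside the image of $\varphi$.*

*Every bit of $u$ appears as an issue of $\varphi(u)$.*

*Proof.* The issues are the singletons of bits and the nonempty subsets of windows. For such a set $\chi$, put
$$\varphi(u)_\chi=\chi\cdot u:=\sum_{j\in\chi}u_j \bmod 2 .$$
The map $\varphi$ is injective and linear over $\mathbb F_2$.

Consider a move $(I,a,b,w)$. Let $t=a\oplus b$, extended by zeros outside $I$, and let $\Delta$ be the set of issues with $\chi\cdot t=1$. Each of these issues contains a bit of $I$, so $|\Delta|\le c^2 2^c$.

For $\chi\in\Delta$, inclusion–exclusion gives
$$[x\oplus y=\varphi(t)]\,(y_\chi-x_\chi)=\sum_{E\subseteq \Delta\setminus\{\chi\}}(-1)^{|E|}\,[x,y\text{ agree on }E\text{ and outside }\Delta]\,(y_\chi-x_\chi).$$
By Lemma 2, a constant number of plain pairs therefore contributes
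$$[x\oplus y=\varphi(t)]\;\sum_{\chi\subseteq I,\ \chi\in\Delta}2^{c+1-|I|}\,w\,(-1)^{\chi\cdot a}\,(y_\chi-x_\chi),\tag{1}$$
since all coefficients are even integers. The profile consists of these pairs for all moves.

If $x$ lies in the image of $\varphi$ and $y$ does not, then $x\oplus y$ is not in the image. Hence (1) vanishes for every move, which proves the second claim.

Now let $x=\varphi(u)$ and $y=\varphi(u')$. Expression (1) vanishes unless $u'=u\oplus t$. In that case $y_\chi-x_\chi=(-1)^{\chi\cdot u}$ for all $\chi\in\Delta$. Fourier expansion on the window gives
$$[u_I=a]-[u_I=b]=2^{-|I|}\sum_{\chi\subseteq I}\bigl((-1)^{\chi\cdot a}-(-1)^{\chi\cdot b}\bigr)(-1)^{\chi\cdot u}=2^{1-|I|}\sum_{\chi\subseteq I,\ \chi\in\Delta}(-1)^{\chi\cdot a}(-1)^{\chi\cdot u}.$$
So (1) equals $2^cw\,([u_I=a]-[u_I=b])$. This is $2^c$ times the contribution of the move to $\nu(u,u')$. ∎

Fix constants $d$ and $W$. A *sparse succinct graph* is a digraph on $\{0,1\}^r$ without loops or parallel arcs, with in- and out-degrees at most $d$ and weights in $\{1,\dots,W\}$. It is given by a circuit that lists the incoming and outgoing arcs of each vertex. Unused names are isolated vertices. We call the graph *unweighted* if $W=1$.

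**Theorem 4.** *There are a constant $\kappa\ge4$ and a polynomial-time algorithm that turns a sparse succinct graph $G$ into a profile of plain pairs. The majority graph of this profile has a set $K$ of candidates with the following properties.*

1. *No arc joins $K$ and its complement, in either direction.*
2. *The subgraph on $K$ arises from $G$ by replacing each arc with a directed path of odd length at least 3. If the arc has weight $w$, the first arc of its path has weight $\kappa w$ and the others have weight $\kappa W$.*
3. *The candidate representing a vertex $u$ begins with the string $u$. A distinguished issue $s$ has value 1 on these candidates and value 0 on the interior nodes of the paths.*

*The candidates representing a given vertex or path are computable in polynomial time.*

*Proof.* We build a bounded local system in which traversing an arc means running a reversible circuit.

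*Colors.* Color each arc by its weight, its position in the out-list of its tail, and its position in the in-list of its head. There are constantly many colors. Each vertex has at most one outgoing and one incoming arc of each color. Let $\langle u\rangle$ be the string $u$ followed by two flags per color, which say whether these arcs exist.

*Reversible circuits.* Fix a color $\gamma$. For the arcs $u\to v$ of this color, circuits compute $\langle v\rangle$ from $\langle u\rangle$ and $\langle u\rangle$ from $\langle v\rangle$. Bennett's method [1] gives a polynomial-size circuit, whose gates are bijections on at most three wires, that performs
$$(\langle u\rangle,0,0)\mapsto(\langle u\rangle,\langle v\rangle,0)\mapsto(0,\langle v\rangle,0)\mapsto(\langle v\rangle,0,0).$$
The third component is scratch space. By adding identity gates, we ensure that every wire meets at least two gates and that the number $L_\gamma$ of gates is odd.

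*Bits.* The gates cut each wire into segments, and we use one bit per segment. There is one exception. For each wire of the first component, its first and last segments are identified with one bit of a *register* shared by all colors. We also use *token bits* $s$ and $s_{\gamma,0},\dots,s_{\gamma,L_\gamma}$. Passing the token means changing two token bits from $(1,0)$ to $(0,1)$.

*Moves.* Each color $\gamma$ has three kinds of moves.

- The *start move* requires the out-flag of $\gamma$ in the register and passes the token from $s$ to $s_{\gamma,0}$.
- For gate $j$ and each input pattern, a *gate move* passes the token from $s_{\gamma,j-1}$ to $s_{\gamma,j}$. It requires that pattern on the input segments and zeros on the output segments. It erases the inputs and writes the outputs of the gate.
- The *end move* requires the in-flag of $\gamma$ and passes the token from $s_{\gamma,L_\gamma}$ to $s$.

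The start move has the weight belonging to $\gamma$. All other moves have weight $W$. Windows have at most eight bits, and each bit occurs in constantly many moves. So the system is $c$-bounded for a constant $c\ge2$.

*The subdivision.* The *vertex state* of $u$ has $s=1$, the string $\langle u\rangle$ in the register, and zeros elsewhere. For an arc $u\to v$ of color $\gamma$, the start move, the gate moves, and the end move lead from the vertex state of $u$ to that of $v$. This path has odd length $L_\gamma+2$. Every state on it has exactly one token bit set.

In an interior state, the token determines the color and the position in the circuit. Since the gates are bijections, exactly one move leaves this state and exactly one enters it. In particular, the paths are internally disjoint. At a vertex state, the flags ensure that the leaving and entering moves are exactly those of the incident paths.

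The vertex states and the states on these paths are therefore closed under moves in both directions, and they induce the required subdivision. Apply Lemma 3, let $K$ be the image of these states, and put $\kappa=2^c$. For property 3, list first the issues that hold the name $u$ in the register. ∎

Some reductions need large degrees, which the next lemma removes. A *succinct multigraph* has arcs indexed by numbers in $\{0,\dots,N-1\}$, written in binary. A circuit says whether an index is used and returns the tail, the head, and a weight in $\{1,\dots,W\}$. Loops are excluded. A *feedback arc set* meets every directed cycle, and "minimum" refers to cardinality.

**Lemma 5.** *A succinct multigraph $H$ can be turned in polynomial time into a sparse succinct graph $G$ with $d=2$. The graph $G$ has one outer arc for each arc of $H$, with the same weight, and further inner arcs of weight $W$. Moreover:*

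*(a) A set of outer arcs together with all inner arcs is acyclic if and only if the corresponding arcs of $H$ are acyclic.*

*(b) An outer arc lies in a minimum feedback arc set of $G$ if and only if its arc lies in one of $H$.*

*Proof.* Replace each vertex $v$ by a grid of nodes named $(v,i,j)$, for $0\le i,j<N$. The inner arcs increase $i$ or $j$ by one. An arc $e$ from $u$ to $v$ becomes the outer arc $(u,N-1,e)\to(v,e,0)$.

The *track* of $e$ consists of column $e$ in the grid of $u$, the outer arc, and row $e$ in the grid of $v$. Different tracks have no arc in common. Every row of a grid crosses every column. Hence a cycle of $H$ yields a closed walk in $G$ within the tracks of its arcs. Conversely, the grids are acyclic, so a cycle of $G$ yields a closed walk in $H$. This proves (a).

By (a), a feedback arc set of $H$ is also one of $G$. Conversely, let $F$ be a feedback arc set of $G$. The arcs of $H$ whose tracks meet $F$ form a feedback arc set of size at most $|F|$. The two optima are thus equal, and (b) follows. ∎

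### 3.2 Results for winner determination

We begin with the upper bounds, which hold for arbitrary profiles.

**Lemma 6.** *For all bribery actions, cost schemes, and cost vectors, both Winner and Bribery lie in*

- *PSPACE for Schwartz and Schulze,*
- *EXP for the essential set and $RP_{\rm lex}$,*
- *NEXP for $RP_{\rm all}$, and*
- *$\mathrm{P^{NEXP}}$ for Kemeny and Slater.*

*Proof.* Each margin is computable in polynomial time. Reachability above a given weight is therefore decidable in polynomial space, by Savitch's theorem. In exponential time we can write down the majority graph and run ranked pairs or solve a linear program. For $RP_{\rm all}$ we guess the scanning order.

The cost of a Kemeny or Slater ranking has polynomially many bits. Binary search with a NEXP oracle finds the optimum. One more query asks for an optimal ranking that starts with $p$.

A bribery is a set of flips, so it has polynomial size. It can be enumerated in the first two cases and guessed in the others. In the last case we use $\mathrm{NP^{NEXP}}=\mathrm{P^{NEXP}}$. ∎

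Some reductions add one further voter to the profile of Theorem 4. This *odd voter* is plain, has $p$ as his top candidate, and has $s$ as his most important issue. He changes the weight of every existing arc by $\pm1$ and turns every tie into an arc of weight 1. None of the new arcs enters $p$.

**Theorem 7.** *Winner is PSPACE-complete for Schwartz and Schulze, even for plain voters. For Schulze this holds with an odd number of voters.*

*Proof.* Take a deterministic one-tape machine that uses polynomial space and has a unique accepting configuration $t$, at which it halts. Join each configuration to its successor by arcs in both directions, as in symmetric computation [21]. Add a new vertex $z$ and the arc $z\to t$. This is an unweighted sparse succinct graph.

By determinism, the start configuration lies in the same connected component as $t$ exactly if the machine accepts. Apply Theorem 4 and let $p$ represent the start configuration. We show that $p$ wins exactly if the machine rejects. This suffices because PSPACE is closed under complement.

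If the machine rejects, the component of $p$ is strongly connected and no arc enters it. If it accepts, $z$ reaches $p$ and no arc enters $z$. This settles Schwartz.

For Schulze, add the odd voter. All arcs entering $p$ now have weight $\kappa-1$. Suppose the machine rejects. Then $p$ reaches every member of its old component with strength at least $\kappa-1$. Any other candidate reaches $p$ with strength at most 1, and $p$ has an arc to it. So $p$ wins. If the machine accepts, $z$ reaches $p$ with strength $\kappa-1>1$, while all arcs entering $z$ have weight 1. So $p$ loses. ∎

**Theorem 8.** *Winner is EXP-complete for the essential set, even for plain voters.*

*Proof.* Take the monotone circuit from (T1). To its gates $g$ we attach constraints of the form
$$\pi(g)\le\sum_{h\in J}\pi(h).\tag{2}$$
An OR gate has one constraint, in which $J$ is its set of inputs. An AND gate has one constraint with $J=\{h\}$ for each input $h$. A false constant has one constraint with $J=\emptyset$, and a true constant has none. By induction, every non-negative solution vanishes on the false gates. The truth values themselves form a solution.

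Build an unweighted graph with a vertex for each gate and a vertex $q$ for each constraint. The arcs are $h\to q$ for $h\in J$, and $q\to g$. Apply Theorem 4 and let $p$ represent the output gate. By Lemma 1 we may work inside $K$. All weights there are equal. So a lottery is maximal exactly if, at every node, the in-neighbors carry at least as much mass as the out-neighbors.

Let $\pi$ be maximal. Along each replacing path, mass cannot increase when we advance by two arcs. The paths have odd length. Hence the in-neighbor of $q$ on the path from $h$ has mass at most $\pi(h)$, and the out-neighbor of $q$ has mass at least $\pi(g)$. The condition at $q$ now implies (2). So if $p$ wins, the output gate is true.

Conversely, suppose the output gate is true. Give mass 1 to each true gate and to the nodes at even distance from it on its incident paths. Give mass 0 to all other nodes. The subdivision is bipartite, and all mass lies on the side containing the gates. The conditions on that side read $0\ge0$. On the other side they are equalities at interior nodes and instances of (2) at the constraint vertices. Normalizing gives a maximal lottery with $\pi(p)>0$. ∎

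The next two proofs use Karp's reduction from vertex cover to feedback arc set [17]. Let $\Gamma$ be an undirected graph whose adjacency relation is decided by a circuit. The succinct multigraph $H(\Gamma)$ has

- vertices $v^-$ and $v^+$ for each vertex $v$ of $\Gamma$, with names beginning with $v$,
- a *choice arc* $v^-\to v^+$ for each $v$, and
- *links* $u^+\to v^-$ and $v^+\to u^-$ for each edge $\{u,v\}$.

Every cycle alternates between choice arcs and links. Therefore:

(∗) A set of choice arcs together with all links is acyclic if and only if the corresponding vertices are independent in $\Gamma$.

**Theorem 9.** *Winner is EXP-complete for $RP_{\rm lex}$ and NEXP-complete for $RP_{\rm all}$, even for an odd number of plain voters.*

*Proof.* Give the links of $H(\Gamma)$ weight $W$ and give each choice arc a smaller weight, which we also call the weight of its vertex. Apply Lemma 5 and then Theorem 4. The *critical arc* of $v$ is the first arc of the path that replaces the outer arc of its choice arc.

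Fix a target vertex $g$ of $\Gamma$. Let $p$ be the head of its critical arc, and add the odd voter. The critical arc of $g$ is then the only arc entering $p$.

Along every critical arc, the issue $s$ changes from 1 to 0, and $p$ has $s=0$. So the odd voter lowers the weight of every critical arc by exactly 1. The other arcs of the subdivision have weight at least $\kappa W-1$ and are scanned before the critical arcs. The arcs of weight 1 are scanned last, and they include all arcs between $K$ and its complement.

By (∗) and Lemma 5(a), all non-critical arcs of the subdivision are kept. The critical arcs are then treated as in the following greedy procedure: scan the vertices of $\Gamma$ by non-increasing weight, and take a vertex unless one of its neighbors has been taken. Thus **$p$ wins exactly if $g$ is not taken.**

For $RP_{\rm lex}$, rewrite the circuit from (T1) with NOR gates, keeping the names in topological order. A NOR gate without inputs is true. Let $\Gamma$ join each gate to its inputs, as in [9]. Give all vertices weight 1 and put $W=2$. By Theorem 4(3) and the node names in Lemma 5, the vertices are scanned in topological order. So exactly the true gates are taken. With the output gate as target, $p$ wins exactly if the circuit outputs false. This proves EXP-hardness.

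For $RP_{\rm all}$, take the formula from (T2) and put $W=5$. The graph $\Gamma$ has

- a vertex of weight 4 for each literal, adjacent to its negation,
- a vertex of weight 3 for each clause, adjacent to its literals,
- a vertex $h$ of weight 2, adjacent to all clauses, and
- the target $g$ of weight 1, adjacent only to $h$.

The literals taken form a truth assignment, and every assignment arises from some scanning order. The clauses taken are the unsatisfied ones. Hence $h$ is taken, and $g$ is not, exactly if the assignment satisfies the formula. ∎

**Theorem 10.** *Winner is $\mathrm{P^{NEXP}}$-complete for Kemeny and Slater, even for plain voters.*

*Proof.* Let $M$ be a polynomial-time machine with a NEXP oracle that makes exactly $k$ queries on the given input.

*From queries to a formula.* We follow Krentel's idea [18]. A nondeterministic exponential-time machine guesses the $k$ answers and simulates $M$ with them. It verifies a witness for every answer "yes" and rejects if a verification fails. It then outputs the answers followed by the verdict of $M$.

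The branch that guesses "no" throughout does not reject. By induction on the queries, the lexicographically largest output consists of the true answers and the true verdict. So (T2) gives a satisfiable succinct formula with designated variables $y_0,\dots,y_k$ and the following property: $M$ accepts exactly if the satisfying assignments that maximize $\sum_j2^jy_j$ have $y_0=1$.

*From the formula to vertex covers.* Let $\Gamma$ have an edge between the two literals of each variable and a triangle for each clause. Each corner of a triangle is joined to the literal it represents. A vertex cover needs at least one literal per variable and two corners per clause. The covers meeting this bound correspond to satisfying assignments, with the true literals in the cover.

Give every vertex the price $B=2^{k+1}$, and add $2^j$ to the price of the literal $\neg y_j$. The additions total less than $B$. Hence the cheapest covers correspond to the maximizing assignments. So $M$ accepts exactly if the literal $y_0$ lies in a cheapest cover.

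*From covers to feedback arc sets.* In $H(\Gamma)$, replace each choice arc by as many parallel copies as the price of its vertex. Replace each link by $2B$ copies. The result is an unweighted succinct multigraph.

A minimum feedback arc set contains all copies of an arc or none. It contains no link $u^+\to v^-$, because deleting the choice arcs of $v$ instead would be cheaper and would destroy the same cycles. By (∗), minimum feedback arc sets thus correspond to cheapest covers. Fix one copy $e$ of the choice arc of $y_0$. Then $M$ accepts exactly if $e$ lies in a minimum feedback arc set.

*From feedback arc sets to winners.* Apply Lemma 5 and Theorem 4. Let $p$ be the second node of the path replacing the outer arc of $e$, and let $e'$ be the unique arc entering $p$. The minimum feedback arc sets of a subdivision are obtained from those of the original graph by choosing one arc on each corresponding path. With Lemma 5(b), this shows that $M$ accepts exactly if $e'$ lies in a minimum feedback arc set of the subgraph on $K$.

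All weights in $K$ are equal, so Kemeny and Slater agree there. If an optimal ranking of $K$ starts with $p$, its backward arcs form a minimum feedback arc set containing $e'$. Conversely, deleting such a set leaves an acyclic graph in which $p$ is a source. A topological order starting with $p$ is then optimal. Lemma 1(a) completes the proof. ∎

### 3.3 Results for bribery

With budget zero and positive prices, a plain voter cannot be changed. Together with Lemma 6, this gives the following.

**Corollary 11.** *For every $D\in\mathcal R$, every bribery action $A$, and each of the five cost schemes $C$, the problem $(D,A,C)$-Bribery is complete for the class stated in Lemma 6, even for plain voters.*

This hardness is inherited from evaluating the election. We next show that bribery is equally hard when the outcome without bribery is obvious. A *Condorcet winner* has an arc to every other candidate. It is the only winner under each of our rules.

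**Theorem 12.** *Let $D\in\mathcal R$ and $A\in\{IV,IV{+}DV\}$. Then $(D,A,C_{\rm flip})$-Bribery remains complete for the class stated in Lemma 6 under all of the following restrictions:*

- *each voter has at most one dependency,*
- *the candidate $1\cdots1$ is the Condorcet winner of the given profile, and*
- *the budget is 1.*

*Proof.* Start with a profile and a candidate $p$ from Theorems 7–10. The profile consists of plain pairs and possibly the odd voter. Add a new issue $Z$, list it first, and make it the most important issue of every voter. The preferred candidate is $p$ extended by $Z=0$. We make three changes.

1. Each pair disagrees on $Z$. Using Lemma 2, we multiply its contribution by $[x_Z=y_Z=0]$.
2. For each old issue $i$, we add a pair contributing $2[x_Z=y_Z=1](x_i-y_i)$.
3. The odd voter prefers $Z=1$. If there is no odd voter, we add a pair contributing $2(x_Z-y_Z)$.

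The half of the candidates with $Z=0$ has the margins of the original profile. Every candidate with $Z=1$ beats every candidate with $Z=0$, by margin 1 or 2. Within the half $Z=1$, the margin differs from $2\sum_i(x_i-y_i)$ by at most 1. So $1\cdots1$ is the Condorcet winner.

Suppose the briber does not flip a statement on $Z$ from 1 to 0. Then the half $Z=1$ still beats the other half, and the preferred candidate loses by Lemma 1(b).

If he makes such a flip, his budget is spent and the margins within both halves are unchanged. No arc enters the half $Z=0$ any more. By Lemma 1(a), the preferred candidate now wins exactly if $p$ won in the original profile. ∎

### 3.4 Results for maximin and Copeland

These rules compare scores across the whole majority graph, so an isolated part is not enough. With one dependency per voter, we can instead make the relevant candidates beat all others.

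Let $S$ be a nonempty set of strings recognized by a circuit. A *term* is a pair $(f,o)$ of functions given by circuits, where $f$ returns a string of fixed length and $o$ returns a bit. Its value on $x,y\in S$ is
$$2\,[f(x)=f(y)]\,(o(x)-o(y)).$$

**Lemma 13.** *Given $S$ and $t\ge1$ terms, each declared active or dormant, one can compute in polynomial time a profile with at most one dependency per voter, and identify $S$ with a set of candidates, so that the following holds. Each dormant term has a switch, which is a statement on an issue without parents, and flipping the switch activates the term. After any set of switches has been flipped,*

- *the margins within $S$ are the sums of the active terms, and*
- *every member of $S$ beats every other candidate outside $S$ by at least 2.*

*Proof.* Use one circuit of AND and NOT gates to compute membership in $S$ and all bits of all terms, with a separate gate for each of these bits. Create one issue for every input and every gate. Identify each member of $S$ with its correct evaluation.

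An active term is realized by one plain pair from Lemma 2. For a dormant term, use the same pair but let the two voters also disagree on the issue $o$. The statement of the voter who prefers 0 is the switch.

We penalize incorrect evaluations by a standard quadratic polynomial $P$; see [2]. It is the sum of

- $ab-2ag-2bg+3g$ for each gate $g=a\wedge b$,
- $2ag-a-g+1$ for each gate $g=\neg a$, and
- $1-g$ for the gate $g$ that tests membership in $S$.

Then $P$ is 0 on $S$ and at least 1 elsewhere. For distinct issues $a,b$ we have
$$2(x_ax_b-y_ay_b)=(x_a-y_a)(x_b+y_b)+(x_b-y_b)(x_a+y_a),$$
$$x_b+y_b=1+[x_b=y_b=1]-[x_b=y_b=0].$$
By Lemma 2, polynomially many pairs can therefore contribute $4t\,(P(y)-P(x))$. This contribution vanishes within $S$. It is at least $4t$ for $x\in S$ and $y\notin S$, while the terms contribute at least $-2t$. ∎

One term can create arcs of weight 2 from a set $X\subseteq S$ to a disjoint set $Y\subseteq S$, exactly between members with the same *key*. For this, let $f(x)=(0,\mathrm{key}(x))$ on $X\cup Y$ and $f(x)=(1,x)$ elsewhere, and let $o$ be the indicator of $X$. The sets and the key must be computable by circuits.

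**Theorem 14.** *Winner is $\Pi_2^p$-complete for maximin and $\forall\cdot\mathrm{PP}$-complete for Copeland. For $A\in\{IV,IV{+}DV\}$, the problem $(D,A,C_{\rm any})$-Bribery is $\Sigma_3^p$-complete for maximin and $\exists\cdot\forall\cdot\mathrm{PP}$-complete for Copeland. Hardness holds with at most one dependency per voter.*

*Proof.* A candidate $p$ is a maximin winner exactly if, for all $x$ and all $y'\ne p$, there is $y\ne x$ with $\mu(y,x)\ge\mu(y',p)$. It is a Copeland winner exactly if its score is at least that of every $x$. Each such comparison of two counts is a PP predicate. Bribery adds one existential quantifier. This proves membership.

For hardness, let $\Psi(z,u,v)$ be a circuit, with $z\in\{0,1\}^k$, $v\in\{0,1\}^\ell$, and $\ell\ge1$. The set $S$ contains $p$ and the following candidates:

- $a_{z,u}$ for all $z,u$,
- $b_{z,u,v}$ whenever $\Psi(z,u,v)=1$, and
- *guards* $g_{z,u,j,v}$ for all $z,u,v$ and $1\le j\le k$.

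An active term creates the arcs $g_{z,u,j,v}\to a_{z,u}$ for $z_j=1$.

For each $j$ we add a dormant term. Its function $f$ has the value $(0,z,u)$ on $a_{z,u}$ and on the guards $g_{z,u,j,v}$, and the value $(1,x)$ on every other $x$. Its bit $o$ is $z_j$ on $a_{z,u}$ and $1-z_j$ on those guards. Each switch costs 1, every other flip costs $k+1$, and the budget is $k$.

A bribery thus chooses a string $z^*\in\{0,1\}^k$ of flipped switches. The resulting margins are
$$\mu(g_{z,u,j,v},a_{z,u})=2z_j-2z_j^*(2z_j-1)=2\,[z_j\ne z_j^*].$$

*Maximin.* Add the arcs $b_{z,u,v}\to a_{z,u}$, arcs from $p$ to all $b$-candidates and guards, and a directed triangle on $p$ and two new members of $S$. All these arcs have weight 2.

The worst defeat of $p$ is 2. Every candidate other than the $a_{z,u}$ suffers a defeat of at least 2. The candidate $a_{z,u}$ does so exactly if $z\ne z^*$ or $\Psi(z,u,v)=1$ for some $v$. Hence $p$ wins exactly if
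$$\forall u\ \exists v\colon\ \Psi(z^*,u,v)=1 .$$

*Copeland.* Instead add the arcs $a_{z,u}\to b_{z,u,v}$, and arcs from $p$ to $2^{\ell-1}$ new members of $S$. Candidates outside $S$ score less than $p$, and they add the same amount to the score of every member of $S$. So we may compute scores within $S$.

There $p$ scores $2^{\ell-1}$. Guards, $b$-candidates, and the new members score at most 1. The score of $a_{z,u}$ is
$$|\{v:\Psi(z,u,v)=1\}|-2^\ell\,|\{j:z_j\ne z_j^*\}|,$$
which is at most 0 if $z\ne z^*$. Hence $p$ wins exactly if
$$\forall u\colon\ |\{v:\Psi(z^*,u,v)=1\}|\le2^{\ell-1}.$$

For $k=0$, the two displayed conditions are complete for $\Pi_2^p$ and $\forall\cdot\mathrm{PP}$. With an existential quantifier over $z^*$, they are complete for $\Sigma_3^p$ and $\exists\cdot\forall\cdot\mathrm{PP}$. ∎

## 4 Results and discussion

Table 2 collects our results.

**Table 2.** Completeness results for linearized CP-nets with individual importance orders, unweighted voters, and co-winners. In the first two rows, hardness uses one dependency per voter, and the bribery results are for $C_{\rm any}$ with $IV$ or $IV{+}DV$. In the other rows, hardness holds for plain voters, and the bribery results hold for all actions and cost schemes.

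| Rule | Winner | Bribery | Reference |
|---|---|---|---|
| maximin | $\Pi_2^p$ | $\Sigma_3^p$ | Thm. 14 |
| Copeland | $\forall\cdot\mathrm{PP}$ | $\exists\cdot\forall\cdot\mathrm{PP}$ | Thm. 14 |
| Schwartz, Schulze | PSPACE | PSPACE | Thm. 7, Cor. 11 |
| essential set | EXP | EXP | Thm. 8, Cor. 11 |
| $RP_{\rm lex}$ | EXP | EXP | Thm. 9, Cor. 11 |
| $RP_{\rm all}$ | NEXP | NEXP | Thm. 9, Cor. 11 |
| Kemeny, Slater | $\mathrm{P^{NEXP}}$ | $\mathrm{P^{NEXP}}$ | Thm. 10, Cor. 11 |

The problems in the last four rows are intractable without any complexity assumption. By the time hierarchy theorem, for each of them there is an $\varepsilon>0$ such that no deterministic algorithm solves all instances of length $N$ in time $O(2^{N^\varepsilon})$. By Theorem 12, this applies even to the question whether one flip can replace a known Condorcet winner by a given candidate.

For the rules in $\mathcal R$, the hardness comes from disagreement about the importance of the issues, and conditional preferences are not needed. To see the contrast, suppose that an odd number of voters share one importance order. Then the sequential majority winner is a Condorcet winner (cf. [20]): it wins the majority vote at the first issue on which it differs from any rival. Flips preserve this property. So all nine rules coincide with sequential majority, for which bribery is polynomial under $C_{\rm flip}$, $C_{\rm level}$, and $C_{\rm any}$ [23].

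Our results are worst-case statements, and the constants in Lemma 3 are large. For Schulze and ranked pairs, hardness holds without tied pairs of candidates. The reductions for the other rules use ties, and we claim no results for the unique-winner model. For Schwartz, ties are necessary unless $\mathrm{PSPACE}=\Pi_2^p$, because reachability in succinct tournaments lies in $\Pi_2^p$ [25].

Two questions seem most worth pursuing. The first is the complexity of Kemeny, Slater, and the essential set for an odd number of voters. The second is what happens between one shared importance order and the polynomially many orders used here, in particular for two orders or for a constant number of voters.
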